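# Inertial Spectral Projection Algorithms Can Fail from Almost Every Initial Guess on Nearly Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial spectral algorithms IMSGP1 and IMSGP2 of Aji et al. converge on solvable Lipschitz monotone equations. We show that no weaker modulus of continuity suffices, even if a null set of initial guesses is discarded. Fix the parameters and positive inertial weights $\alpha_k\to0$. Assume that the relaxation factor exceeds one or that $\alpha_k^{1/k}\to1$; both conditions hold in the published experiments. For every dimension and every modulus $\omega$ with $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$, we construct the gradient of a convex function, depending on these data, with modulus $O(\omega)$ and a unique zero. In exact arithmetic, both algorithms converge to a non-solution from almost every initial guess. Without inertia, they solve the same equation from every initial guess. For unconstrained problems, gradients and strictly monotone mappings, we show that IMSGP1 can fail only through a cancellation in its secant vector, which random weights exclude almost surely. Finally, take $\alpha_k=(k+1)^{-2}$ and unconstrained $L$-Lipschitz problems with initial error at most one, a fixed large Hölder bound and a fixed small tolerance. The worst-case iteration count of IMSGP1 then has order $\log L/\log\log L$, whereas it is bounded without inertia.

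**MSC:** 65H10, 47H05, 90C30, 90C56

**Keywords:** Spectral Gradient Method; Inertial Step; Nonlinear Monotone Equations; Modulus of Continuity; Counterexample

## 1. Introduction

Let $H:\mathbb R^n\to\mathbb R^n$ be continuous and let $C\subset\mathbb R^n$ be nonempty, closed and convex. We study the problem

$$H(x)=0,\qquad x\in C,\tag{1.1}$$

where $H$ is monotone, that is, $\langle H(x)-H(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

Spectral methods are attractive for large instances of (1.1) because they store no matrices. They move along $-\lambda_kH(x_k)$, with a scalar $\lambda_k$ obtained from a secant pair as proposed by Barzilai and Borwein [1]. Zhang and Zhou [2] combined this direction with the hyperplane projection of Solodov and Svaiter [3]. Yu et al. [4] added convex constraints, and Zheng et al. [5] multiplied the spectral parameter by a damping factor.

The inertial step of Polyak [6] was brought into such methods in [7, 8]. Following this line, Aji et al. [9] evaluate the secant pair at inertial points:

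$$w_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad s_k=w_k-w_{k-1},\qquad y_k=H(w_k)-H(w_{k-1})+rs_k.\tag{1.2}$$

Their algorithms IMSGP1 and IMSGP2 use, respectively,

$$\lambda_k=\theta_k\frac{\|s_k\|^2}{\langle s_k,y_k\rangle}\qquad\text{and}\qquad\lambda_k=\theta_k\frac{\langle s_k,y_k\rangle}{\|y_k\|^2},\tag{1.3}$$

where

$$\theta_k=1-\mu\frac{\langle H(x_k),s_k\rangle^2}{\max\{\|H(x_{k-1})\|,\|H(x_k)\|\}^2\,\|s_k\|^2}.$$

They prove that $\liminf_k\|H(x_k)\|=0$ if $H$ is Lipschitz continuous and (1.1) is solvable, and they report that inertia speeds up the computation.

Recent work suggests that Lipschitz continuity should be unnecessary. Hamiss et al. [10] remove it for a projection method whose spectral parameter is clipped to a fixed interval. Yoon et al. [11] obtain rates for hyperplane projection steps on Hölder continuous mappings. For convex minimization, Ou and Themelis [12] note that the long Barzilai–Borwein step is at least a constant times $\|x_k-x_{k-1}\|^{1-\nu}$ when the gradient is $\nu$-Hölder, so that it needs no lower safeguard. Since $\alpha_k\to0$ in [9], one might expect the inertial algorithms to behave in the same way.

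We show that they do not. The contributions are the following.

- Suppose that $0<\alpha_k\to0$, and that the relaxation factor exceeds one or $\alpha_k^{1/k}\to1$. For every modulus weaker than the Lipschitz one, we construct a monotone equation on which both algorithms converge to a non-solution from almost every initial guess. Setting $\alpha_k=0$ restores convergence from every initial guess (Theorem 3.4 and Corollary 3.5).
- For unconstrained problems, gradients and strictly monotone mappings, we identify the only way in which IMSGP1 can fail. Random weights exclude it almost surely (Theorem 2.4 and Corollary 2.5).
- For the weights used in [9], we determine the order of the worst delay that inertia causes in IMSGP1 on unconstrained Lipschitz problems with a fixed Hölder bound and tolerance (Theorem 4.1).

The closest negative results known to us have other causes. Burdakov et al. [13] give a cycle of the Barzilai–Borwein method without line search. Asl and Overton [14] show that scaled memoryless BFGS can fail from almost every point on a nondifferentiable convex function. In our example the mapping is as close to Lipschitz as one wishes, and the distance to the solution decreases at every step. Defining a function along one prescribed orbit, as in Lemma 3.3, is a standard device; see [15]. To pass from one orbit to almost all orbits, we first merge most of them into finitely many.

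Section 2 states the algorithms and proves the positive results. Section 3 contains the construction, Section 4 applies it to Lipschitz mappings, and Section 5 concludes.

## 2. The algorithms and some convergence results

**Definition 2.1.** A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. A mapping $H$ *has modulus* $\omega$ if $\|H(x)-H(y)\|\le\omega(\|x-y\|)$ for all $x,y$.

We write $P_C$ for the Euclidean projection onto $C$.

---

**Algorithms IMSGP1 and IMSGP2** [9]

**Input:** $x_{-1},x_0\in C$; $\sigma,\varsigma\in(0,1)$; $\mu\in[0,1)$; $\Gamma\in(0,2)$; $r,\kappa>0$; $c\ge1$; $\alpha_k\in[0,1]$; $Tol\ge0$. Set $k=0$.

**Step 1:** Stop if $\|H(x_k)\|\le Tol$.

**Step 2:** Take $\lambda_0=1$. For $k\ge1$, take the first value in (1.3) for IMSGP1 and the second for IMSGP2.

**Step 3:** Let $t_k$ be the largest $t\in\{\kappa\lambda_k\varsigma^j:j=0,1,\dots\}$ for which the trial point $z=x_k-tH(x_k)$ satisfies

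$$\langle H(z),H(x_k)\rangle\ge\sigma t\|H(x_k)\|^2\min\{1,\|H(z)\|^{1/c}\}.\tag{2.1}$$

Put $z_k=x_k-t_kH(x_k)$, and stop if $H(z_k)=0$.

**Step 4:** Compute

$$q_k=\frac{\langle H(z_k),x_k-z_k\rangle}{\|H(z_k)\|},\qquad x_{k+1}=P_C\Big[x_k-\Gamma q_k\frac{H(z_k)}{\|H(z_k)\|}\Big].$$

Increase $k$ by one and return to Step 1.

---

**Remark 2.2.** Condition (2.1) is the line search of [9] divided by $\lambda_k$. We index (1.2) so that $\lambda_k$ uses the two most recent inertial points. The case $s_k=0$ is excluded in [9]. There we put $\lambda_k=(1-\mu)/r$; regarding it as a breakdown instead would not make any failing run successful.

Except in Section 4, we take $Tol=0$. A run *succeeds* if it stops or converges to a solution. We put $\Delta_k=\|x_{k+1}-x_k\|$ and use the following suppositions.

- $(Q_1)$ $H$ is continuous and monotone.
- $(Q_2)$ $H$ is Lipschitz continuous.
- $(Q_3)$ Problem (1.1) has a solution $\hat x$.
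- $(Q_4)$ Either $C=\mathbb R^n$, or $\langle H(x),x-\hat x\rangle>0$ for every $x\in C$ with $H(x)\ne0$.

Supposition $(Q_4)$ holds for every $C$ if $H$ is strictly monotone or is the gradient of a convex function.

**Lemma 2.3.** *Let $(Q_1)$ and $(Q_3)$ hold. Both algorithms have the following properties.*

*(i) $0<\lambda_k\le\max\{1,1/r\}$. For IMSGP1, also $\lambda_k\ge(1-\mu)\|s_k\|/\|y_k\|$ if $k\ge1$ and $s_k\ne0$.*

*(ii) The sequence $\|x_k-\hat x\|$ is nonincreasing, $\Delta_k\le\Gamma q_k$, and $\Gamma(2-\Gamma)\sum_kq_k^2\le\|x_0-\hat x\|^2$.*

*(iii) For every $p>0$ there is $c_1>0$ such that $q_k\ge c_1\lambda_k$ whenever $\|H(x_k)\|\ge p$.*

*(iv) Under $(Q_4)$, there is also $c_2>0$ such that $\Delta_k\ge c_2\lambda_k$ for these $k$.*

*If $C=\mathbb R^n$ and $H$ has modulus $\omega$, then $c_1,c_2$ depend only on $\omega$, $p$, the parameters and a bound for $\|x_0-\hat x\|$.*

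*Proof.* Continuity of $H$ makes every line search finite.

(i) This follows from $1-\mu\le\theta_k\le1$, $\langle s_k,y_k\rangle\ge r\|s_k\|^2$ and the Cauchy–Schwarz inequality.

(ii) As in [3], nonexpansiveness of $P_C$ gives $\Delta_k\le\Gamma q_k$ and

$$\|x_k-\hat x\|^2-\|x_{k+1}-\hat x\|^2\ge\Gamma(2-\Gamma)q_k^2+2\Gamma q_k\frac{\langle H(z_k),z_k-\hat x\rangle}{\|H(z_k)\|}.\tag{2.2}$$

The last term is nonnegative by monotonicity. Now sum over $k$.

(iii) Let $G\ge1$ bound $\|H\|$ on a ball containing all iterates and trial points. By uniform continuity there is $t_*\in(0,1/2]$ such that $\|H(x_k-tH(x_k))-H(x_k)\|\le p/2$ for all $k$ and $0\le t\le t_*$.

Let $\|H(x_k)\|\ge p$. Every $t\le t_*$ satisfies (2.1), so $t_k\ge\min\{\kappa\lambda_k,\varsigma t_*\}$. If $t_k\le t_*$, then $q_k\ge pt_k/3$. If $t_k>t_*$, then (2.1) gives $q_k\ge\sigma t_*^2p^2/G$. Since $\lambda_k$ is bounded, the claim follows.

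(iv) If $C=\mathbb R^n$, then $\Delta_k=\Gamma q_k$. Otherwise $\langle H(x),x-\hat x\rangle$ is bounded away from zero on the compact set

$$\{x\in C:\|x-\hat x\|\le\|x_0-\hat x\|,\ \|H(x)\|\ge p\}.$$

After decreasing $t_*$, the quantity $\langle H(z_k),z_k-\hat x\rangle$ is bounded away from zero when $t_k\le t_*$. When $t_k>t_*$, so is $q_k$. In both cases the right side of (2.2) is at least a positive constant times $q_k$. The left side is at most $2\|x_0-\hat x\|\Delta_k$. ∎

By (ii), a run that does not succeed has $\inf_k\|H(x_k)\|>0$. By (iii), it then has $\lambda_k\to0$. Under $(Q_2)$ with constant $L$ this is impossible, since $\lambda_k\ge(1-\mu)r/(L+r)^2$ for $k\ge1$. This recovers the convergence theorem of [9]. Without $(Q_2)$ we have the following.

**Theorem 2.4.** *Let $(Q_1)$, $(Q_3)$ and $(Q_4)$ hold. If a run of IMSGP1 does not succeed, then*

$$0<\Delta_k\le2\alpha_k\Delta_{k-1}\ \text{ for all large }k,\qquad\text{and}\qquad\|s_k\|=o(\alpha_k\Delta_{k-1}).\tag{2.3}$$

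*Proof.* We have $\Delta_k\ge c_2\lambda_k>0$ and $\Delta_k\to0$. In particular $\lambda_k\to0$, so $s_k\ne0$ for large $k$. From

$$s_{k+1}=(1+\alpha_{k+1})(x_{k+1}-x_k)-\alpha_k(x_k-x_{k-1})\tag{2.4}$$

we get $s_k\to0$, and then $y_k\to0$ by uniform continuity on bounded sets. Lemma 2.3(i) gives $\|s_k\|=o(\Delta_k)$. Hence, for all large $k$,

$$\Delta_{k+1}\ge4\|s_{k+1}\|\ge4(\Delta_k-\alpha_k\Delta_{k-1}).$$

If $\Delta_k>2\alpha_k\Delta_{k-1}$ for one such $k$, then $\Delta_{k+1}>2\Delta_k\ge2\alpha_{k+1}\Delta_k$. By induction the steps keep doubling, which contradicts $\Delta_k\to0$. This proves the first assertion, and the second follows from $\|s_k\|=o(\Delta_k)$. ∎

Thus failure requires the two terms in (2.4) to cancel almost exactly at every late iteration.

**Corollary 2.5.** *Let $(Q_1)$, $(Q_3)$ and $(Q_4)$ hold, and fix the initial guesses.*

*(i) IMSGP1 succeeds if $\alpha_k=0$ for infinitely many $k$.*

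*(ii) It succeeds almost surely if the $\alpha_k$ are independent and uniform on $[0,\bar\alpha_k]$, for any given numbers $\bar\alpha_k\in(0,1]$.*

*Proof.* Part (i) is immediate from (2.3). For (ii), the points $x_0,\dots,x_k$ are determined by $\alpha_0,\dots,\alpha_{k-1}$. Given these weights, $s_k$ is affine in $\alpha_k$, with derivative of norm $\Delta_{k-1}$. The event that $\Delta_{k-1}>0$ and $\|s_k\|\le\bar\alpha_k\Delta_{k-1}/4$ therefore has conditional probability at most $1/2$. The probability that it occurs for all large $k$, as (2.3) requires, is zero. ∎

## 3. Failure from almost every initial guess

Throughout this section the parameters are fixed, and

$$0<\alpha_k\to0,\qquad\text{with }\ \Gamma>1\ \text{ or }\ \alpha_k^{1/k}\to1.\tag{3.1}$$

The experiments in [9] use $\Gamma=1.85$ and $\alpha_k=(k+1)^{-2}$, so they satisfy both alternatives. We also fix a modulus $\omega$ with $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$.

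The mapping will be radial, and we build it from the outside inwards in stages. A *funnel* stage merges a set of orbits into finitely many. A *trap* stage forces the cancellation (2.3) on one orbit.

Define

$$\bar t=\kappa\max\{1,1/r\},\quad\ell=\frac{\Gamma\kappa(1-\mu)}r,\quad B=\frac1{r\ell},\quad S=\frac{4\bar t}\ell,\quad m=\frac1{1+2B},\quad\eta=\frac m4.$$

Choose an integer $K_0\ge2$ such that $\alpha_k\le(1-\mu)\eta/4$ for all $k\ge K_0$, and put $R=3S+K_0+6$. Choose $\varepsilon>0$ with

$$4R\ell\varepsilon\le1,\qquad\sigma\bar t\,\varepsilon^{1/c}\le1/4.$$

**The radial mapping.** We take

$$H(x)=h(\|x\|)\frac x{\|x\|},\qquad H(0)=0,\tag{3.2}$$

where $h$ is continuous and nondecreasing, and $0<h(\rho)\le2\varepsilon\rho$ for $\rho>0$. Then $H$ is the gradient of the convex function $\int_0^{\|x\|}h(\rho)\,d\rho$, and its only zero is $0$.

Let $0\in C$ and $x_0\ne0$. By induction the iterates stay on the open ray through $x_0$, the projection $P_C$ is inactive, and

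$$\|x_{k+1}\|=\|x_k\|-\Gamma t_kh(\|x_k\|).$$

Indeed, the trial points of iteration $k$ and the points $x_{k+1},w_{k+1}$ arise from $x_k$ by moving towards $0$ through a distance of at most

$$4\bar t\,h(\|x_k\|)\le\|x_k\|/6.\tag{3.3}$$

For $k\ge2$ the vectors $s_k,y_k$ are parallel, so the two rules (1.3) coincide.

**The stages.** Put $b_0=1$, $g_0=\varepsilon$, and $h=g_0$ on $[b_0,\infty)$. Suppose that $h$ has been defined on $[b_i,\infty)$, with $h(b_i)=g_i\le\varepsilon b_i$. Stage $i$ uses the coordinate

$$u=\frac{b_i-\rho}{\ell g_i}-R$$

and a *profile* $\varphi$. This is a continuous nonincreasing function that equals $1$ on $(-\infty,-2]$ and a constant in $(0,1/4]$ on $[2,\infty)$. We set $h(\rho)=g_i\varphi(u)$ on $[b_{i+1},b_i]$, where

$$b_{i+1}=b_i-2R\ell g_i\quad\text{(a short stage)}\qquad\text{or}\qquad b_{i+1}=b_i/2\quad\text{(a long stage)}.$$

In both cases the stage contains $-R\le u\le R$. Moreover $b_{i+1}\ge b_i/2$ and $g_{i+1}\le g_i/4\le\varepsilon b_{i+1}$. If infinitely many stages are long, then $b_i\to0$, and $h$ has the properties required in (3.2).

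Let $u_k,v_k$ be the coordinates of $x_k,w_k$ in the current stage, and put $\delta_k=u_{k+1}-u_k$. Thus $v_k=u_k+\alpha_k\delta_{k-1}$. Consider an iteration $k\ge2$ whose points lie in the region where $h=g_i\varphi$. If its first trial is accepted, then (1.3) gives

$$\delta_k=\frac{\varphi(u_k)\big(1-\mu\,\varphi(u_k)^2/\varphi(u_{k-1})^2\big)}{(1-\mu)(1+BM_k)},\qquad M_k=\frac{\varphi(v_{k-1})-\varphi(v_k)}{v_k-v_{k-1}}.\tag{3.4}$$

If $v_k=v_{k-1}$, then $\delta_k=\varphi(u_k)$ instead. In particular, when all the points lie where $\varphi$ is constant, the step equals that constant. By (2.1), the first trial is accepted if

$$\frac{\varphi(\text{trial point})}{\varphi(u_k)}\ge\sigma\bar t\,g_i^{1/c}.\tag{3.5}$$

This holds whenever the ratio is at least $1/4$.

**The clocks.** A *start* consists of a pair $(x_{-1},x_0)$ and a choice of one of the two algorithms. Let $\Omega_i$ be the set of starts with $\|x_0\|\ge b_i$ and $\|w_0\|\notin(0,b_i)$. These sets increase with $i$.

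For a start in $\Omega_i$, let $k_i$ be the first index with $\|x_{k_i}\|<b_i$. Define its *clock* by

$$T_i=k_i+1-u_{k_i+1},$$

in the coordinate of stage $i$. Put $T_i=\infty$ if there is no such index. A finite clock is the time at which the orbit would reach $u=0$ if $h$ remained constant.

**Lemma 3.1.** *The clocks have the following properties on $\Omega_i$.*

*(i) $T_i$ is a Borel function and does not depend on the choice of the stages $i,i+1,\dots$.*

*(ii) If $T_i<\infty$, then $R+1-2S\le T_i-k_i\le R+1$, so $T_i>K_0$. Moreover,*

$$u_k=k-T_i\qquad\text{whenever}\qquad2S-R\le k-T_i\le-S-1.$$

*(iii) Starts with the same value of $T_i$ have the same value of $T_{i+1}$. If $T_i=\infty$, then $T_{i+1}=\infty$.*

*Proof.* (i) Suppose that $g_{j+1}<h(\|x_k\|)\le g_j$ for some $j<i$. Then $x_k$ has coordinate less than $2$ in stage $j$. By (3.3), the points generated from it have coordinate less than $2+S<R$, so their norms exceed $b_{j+1}\ge b_i$.

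Hence a point of norm less than $b_i$ can be generated from an iterate of norm at least $b_i$ only if $h=g_i$ at that iterate. By (3.3), all points generated by the iterations $k<k_i$ have coordinate at most $S-R$ in stage $i$. Those generated by iteration $k_i$ have coordinate at most $2S-R<-2$. The values of $h$ at these points, and the value $H(w_0)$, are fixed before stage $i$ is chosen. Each iteration is a Borel map, so (i) follows.

(ii) We have just seen that $-R<u_{k_i+1}\le2S-R$, which gives the bounds on $T_i-k_i$. If $k\ge k_i+1$ and $u_k\le-S-2$, then $u_{k-1},u_k,v_{k-1},v_k$ and the first trial point lie in $(-R,-2]$. Thus $\delta_k=1$.

(iii) By (ii), two orbits with the same finite clock have equal norms at three consecutive indices $k\ge2$ inside stage $i$. These norms determine all later ones. The assertion about infinite clocks is clear. ∎

Both kinds of stage use one formula. Suppose that $K>K_0$, $\delta_{K-2}=\delta_{K-1}=1$ and $\varphi(u_{K-1})=\varphi(v_{K-1})=1$. Write $\psi=\varphi(u_K)$ and $\psi'=\varphi(v_K)$. Then (3.4) reads $\delta_K=F_1(\psi,\psi')$, where

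$$F_1(\psi,\psi')=\frac{\psi(1-\mu\psi^2)}{1-\mu}\left(1+\frac{B(1-\psi')}{1+\alpha_K-\alpha_{K-1}}\right)^{-1}.$$

For $\psi,\psi'\in[0,1/2]$ we have

$$m\psi\le F_1(\psi,\psi')\le\frac\psi{1-\mu},\qquad\frac{\partial F_1}{\partial\psi}\ge m.\tag{3.6}$$

**Lemma 3.2 (Funnel).** *For every integer $K>K_0$ there are a $(3/m)$-Lipschitz function $\varphi$ and a finite union of intervals $E\subset[0,\eta]$, of total length at least $\eta/4$, with the following properties. For every $\beta\in[-1,1]$, the function $\varphi(\cdot-\beta)$ is a profile. If stage $i$ is short and has this profile, then:*

*(i) $T_{i+1}$ takes only finitely many values on the starts in $\Omega_i$ with $K-T_i-\beta\in E$;*

*(ii) $T_{i+1}\le T_i+W_0$ on $\Omega_i$, where the constant $W_0$ is independent of $i$, $K$ and $\beta$.*

*Proof.* For $1/4\le\psi'\le\psi\le1/2$, put

$$F_2(\psi,\psi')=\frac{1-\mu/(16\psi^2)}{4(1-\mu)}\left(1+\frac{B(\psi'-1/4)}{(1+\alpha_{K+1})F_1(\psi,\psi')-\alpha_K}\right)^{-1}.$$

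Here $F_1\ge\eta>\alpha_K$, so $F_2$ is well defined and nondecreasing in $\psi$. By (3.6), $F=F_1+F_2$ increases in $\psi$ at rate at least $m$.

For $0\le j<\lfloor\eta/(2\alpha_K)\rfloor$, let

$$\eta_j=\eta-2j\alpha_K,\qquad I_j=[\eta_j-\alpha_K,\eta_j],\qquad E=\bigcup_jI_j.$$

The length of $E$ is at least $\eta/2-\alpha_K\ge\eta/4$.

Put $\varphi=1/4$ on $[\eta,\infty)$, and extend it continuously to $[0,\eta]$ from right to left. On each component of $[0,\eta]\setminus E$, keep it constant. On $I_j$, define it by

$$u+F\big(\varphi(u),\varphi(\eta_j)\big)=\eta_j+F\big(\varphi(\eta_j),\varphi(\eta_j)\big).\tag{3.7}$$

By the rate bound on $F$ and induction on $j$, this equation has a unique solution. The solution is nonincreasing and $(1/m)$-Lipschitz in $u$, and satisfies $\varphi(u)\le1/4+(\eta-u)/m\le1/2$. Finally, let $\varphi=1$ on $(-\infty,-1/4]$, and interpolate linearly on $[-1/4,0]$. Since $1/4\le\varphi\le1$, every first trial in this stage is accepted.

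(i) Subtract $\beta$ from all coordinates, and suppose that $u=K-T_i-\beta\in I_j$. The unit steps of Lemma 3.1(ii) continue until $u_K=u$, because $u-1+\alpha_{K-1}<-1/4$.

The point $v_K=u+\alpha_K$ lies in $[\eta_j,\eta_j+\alpha_K]$, where $\varphi=\varphi(\eta_j)$. Hence $\delta_K=F_1(\varphi(u),\varphi(\eta_j))\ge\eta$. Thus $\varphi(u_{K+1})=\varphi(v_{K+1})=1/4$, and (3.4) gives $\delta_{K+1}=F_2(\varphi(u),\varphi(\eta_j))$.

By (3.7), $u_{K+2}$ depends only on $j$. By (3.3), $k_{i+1}\ge K+2$, and we have $\delta_k=1/4$ for $K+2\le k\le k_{i+1}$. So $T_{i+1}$ depends only on $j$.

(ii) Let $T_i<\infty$. For $k_i<k<k_{i+1}$, formula (3.4) gives $\delta_k\ge\frac14(1+3B/m)^{-1}$. Therefore $k_{i+1}-k_i\le2+8R(1+3B/m)$. Now apply Lemma 3.1(ii). ∎

**Lemma 3.3 (Trap).** *Let $T$ be a finite value of $T_i$, and let $K=\lceil T\rceil$. Suppose that*

$$\Gamma>1\qquad\text{or}\qquad\sigma\bar t\,g_i^{1/c}\le(1-\mu)\alpha_K/8.\tag{3.8}$$

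*Then stage $i$ can be chosen so that $T_{i+1}=\infty$ whenever $T_i=T$, and so that on this stage*

$$|h(\rho)-h(\rho')|\le L_0|\rho-\rho'|+2^{-i}\omega(|\rho-\rho'|).\tag{3.9}$$

*Here $L_0$ depends only on the parameters.*

*Proof.* Subtract $K-T\in[0,1)$ from all coordinates. We first prescribe the orbit and then define the profile.

*The orbit.* For $k\ge K$, put

$$\xi_k=\prod_{j=K}^k\frac{\alpha_j}2,\qquad\bar M_k=\frac1{B(1-\mu)\xi_k}.$$

Choose numbers $e_k\in(0,\xi_{k+1}]$, $k\ge K$, so small that

$$\sum_{k>K}\bar M_ke_{k-1}\le\frac{(1-\mu)\xi_K}2,\tag{3.10}$$

$$\frac{\bar M_k}\ell\,\tau\le2^{-i-k}\omega(\tau)\qquad\text{for }k>K\text{ and }0<\tau\le\ell g_ie_{k-1}.\tag{3.11}$$

The second requirement can be met because $\omega(\tau)/\tau\to\infty$.

Prescribe unit steps up to $u_K=0$, followed by

$$\delta_k=\frac{\alpha_k\delta_{k-1}+e_k}{1+\alpha_{k+1}}\qquad(k\ge K).$$

Induction gives, for $k\ge K$,

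$$\xi_k\le\delta_k\le2\alpha_k\delta_{k-1},\qquad v_{k+1}-v_k=e_k,\qquad u_{k+1}=v_k+e_k-\alpha_{k+1}\delta_k\le v_k.\tag{3.12}$$

In particular, from index $K$ on, $u_k$ and $v_k$ increase to a common limit $v_\infty<1$.

*The profile.* We have $0<\delta_K\le2\alpha_K<\eta\le F_1(1/4,1/4)$. So there is $\psi\in(0,1/4)$ with $F_1(\psi,\psi)=\delta_K$. By (3.6),

$$\psi\ge(1-\mu)\delta_K\ge(1-\mu)\xi_K.$$

Let $d=\min\{1/4,1-1/\Gamma\}$ if $\Gamma>1$, and $d=1/4$ otherwise. Put $\varphi=1$ on $(-\infty,-d]$ and $\varphi=\psi$ on $[0,v_K]$, and interpolate linearly on $[-d,0]$.

For $k=K+1,K+2,\dots$, extend $\varphi$ to $[v_{k-1},v_k]$ with slope $-M_k$, where $M_k$ solves the first equation in (3.4) for the prescribed $\delta_k$. The values $\varphi(u_{k-1})$ and $\varphi(u_k)$ are already known, because $u_k\le v_{k-1}$.

We claim that $0\le M_k\le\bar M_k$ and $\varphi\ge\psi/2$. Suppose that this holds up to $v_{k-1}$. Then (3.12) and the choice of $K_0$ give $\varphi(u_k)\ge(1-\mu)\delta_K/2\ge\delta_k$. Therefore

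$$1\le\frac{\varphi(u_k)}{\delta_k}\le1+BM_k\le\frac1{(1-\mu)\xi_k}.$$

So $0\le M_k\le\bar M_k$, and (3.10) gives $\varphi(v_k)\ge\psi/2$. This proves the claim. Extend $\varphi$ to $[v_\infty,\infty)$ by its limit. The result is a profile.

*The line search.* The prescribed orbit satisfies (3.4), so it remains to check (3.5).

- For $k\ge K$, the ratio in (3.5) is at least $1/2$.
- For the unit steps $k<K$ with $\Gamma>1$, the trial point is $u_k+1/\Gamma\le-d$, so the ratio is $1$.
- For these steps with $\Gamma\le1$, the ratio is at least $\psi/2\ge(1-\mu)\alpha_K/4$, which suffices by (3.8).

Hence every start with $T_i=T$ follows the prescribed orbit and never leaves the stage.

*The modulus.* In the variable $\rho$, the piece $[-d,0]$ has slope at most $1/(\ell d)$. The piece $[v_{k-1},v_k]$ has slope at most $\bar M_k/\ell$ and length $\ell g_ie_{k-1}$. By (3.11), it contributes at most $2^{-i-k}\omega(\tau)$ to the increase of $h$ over any interval of length $\tau$. Summing over $k$ gives (3.9). ∎

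**Theorem 3.4.** *Fix $n\ge1$ and parameters satisfying (3.1). Let $\omega$ be a modulus with $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$, and let $\mathbb P$ be any Borel probability measure on $\mathbb R^n\times\mathbb R^n$. There is a mapping $H:\mathbb R^n\to\mathbb R^n$ with the following properties.*

*(i) $H$ is the gradient of a convex function, its only zero is $0$, and it has modulus $A\omega$ for some constant $A$.*

*(ii) For $\mathbb P$-almost every $(x_{-1},x_0)$ with $x_0\ne0$, and every closed convex set $C$ containing $0,x_{-1},x_0$, both IMSGP1 and IMSGP2 generate an infinite sequence that converges to a non-solution.*

*(iii) If all $\alpha_k$ are replaced by $0$, both algorithms succeed from every initial guess, for every closed convex $C$ containing $0$.*

*Proof.* Extend $\mathbb P$ to starts by choosing each algorithm with probability $1/2$. We choose the stages in rounds $J=1,2,\dots$. Suppose that round $J$ begins at stage $i_J$. By Lemma 3.1(i), each clock is known before the corresponding stage is chosen.

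Choose $W>0$ so large that the starts in $\Omega_{i_J}$ with $W<T_{i_J}<\infty$ have probability at most $2^{-J}$. Let $U_0$ be the set of starts in $\Omega_{i_J}$ with $T_{i_J}\le W$.

*Merging.* Suppose that $j$ short funnels have been added in this round, and put $i=i_J+j$. Let $U_j\subset U_0$ consist of the starts that have not satisfied the condition of Lemma 3.2(i) in any of these funnels. We stop merging if $\mathbb P(U_j)\le2^{-J}$.

Otherwise, note that $T_i\le W+jW_0$ on $U_j$ by Lemma 3.2(ii). So there is an integer $K>K_0$ with

$$\mathbb P\big(U_j\cap\{\lceil T_i\rceil=K\}\big)\ge\frac{\mathbb P(U_j)}{W+jW_0+1}.$$

Take the set $E$ of Lemma 3.2 for this $K$. For each start with $\lceil T_i\rceil=K$, the shifts $\beta\in[-1,1]$ with $K-T_i-\beta\in E$ form a set of length at least $\eta/4$. By Fubini's theorem, one shift serves at least the fraction $\eta/8$ of $U_j\cap\{\lceil T_i\rceil=K\}$. Use this $K$ and this shift for a short funnel at stage $i$. Then

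$$\mathbb P(U_{j+1})\le\Big(1-\frac\eta{8(W+jW_0+1)}\Big)\mathbb P(U_j).$$

The harmonic series diverges, so merging stops after finitely many stages. Put $V=U_0\setminus U_j$ for the final $j$. By Lemmas 3.2(i) and 3.1(iii), the current clock takes only finitely many values on $V$.

*Trapping.* By Lemma 3.1(iii), no further stage increases the number of finite clock values on $V$. Select a start in $V$ with a finite current clock $T$.

If $\Gamma\le1$, first add $j'$ short funnels. The level of $h$ is then at most $4^{-j'}\varepsilon$, and the clock of the selected start is at most $T+j'W_0$. Since $\alpha_k>0$ and $\alpha_k^{1/k}\to1$, we have $\inf_ke^{\zeta k}\alpha_k>0$ for every $\zeta>0$. Taking $\zeta W_0<(\log4)/c$ shows that (3.8) holds for large $j'$.

Now add the trap of Lemma 3.3 for the selected start. The number of finite clock values on $V$ falls by at least one. After finitely many repetitions, all clocks on $V$ are infinite. End the round with a long stage having any funnel profile.

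*Proof of (ii).* Each round contains a long stage, so $b_i\to0$, and the sets $\Omega_{i_J}$ increase to the set of all starts with $x_0\ne0$. Let $Z$ be the set of starts with $x_0\ne0$ and $x_k\to0$. An orbit with an infinite clock stays away from $0$. Hence

$$\mathbb P(Z\cap\Omega_{i_J})\le2^{1-J}\qquad\text{for every }J,$$

so $\mathbb P(Z)=0$. Every other orbit with $x_0\ne0$ moves monotonically along a ray to a nonzero limit. It never stops, because all its iterates and trial points are nonzero.

*Proof of (i).* After enlarging $L_0$, the funnel stages also satisfy (3.9). Summing over the stages and using $h(\rho)\le2\varepsilon\rho$, we obtain

$$\|H(x)-H(y)\|\le\big|h(\|x\|)-h(\|y\|)\big|+4\varepsilon\|x-y\|\le(L_0+4\varepsilon)\|x-y\|+2\omega(\|x-y\|).\tag{3.13}$$

Since $H$ is bounded and $\inf_{0<\tau\le1}\omega(\tau)/\tau>0$, the mapping has modulus $A\omega$. The other properties were noted after (3.2).

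*Proof of (iii).* The mapping satisfies $(Q_1)$, $(Q_3)$ and $(Q_4)$. Without inertia, all points $w_k=x_k$ lie on one ray, so the two algorithms coincide. Corollary 2.5(i) applies. ∎

**Corollary 3.5.** *Fix $n\ge1$ and parameters satisfying (3.1), and let $\omega$ be a concave modulus. Exactly one of the following holds.*

*(a) $\omega(\tau)=O(\tau)$, and both algorithms succeed on every solvable monotone problem whose modulus is a multiple of $\omega$.*

*(b) There is a solvable monotone problem on $C=\mathbb R^n$, whose modulus is a multiple of $\omega$, on which both algorithms converge to a non-solution in all of these cases:*

- *for Lebesgue-almost every pair $(x_{-1},x_0)$;*
- *for Lebesgue-almost every $x_0$ when $x_{-1}=x_0$;*
- *for every rational pair with $x_0\ne0$.*

*Proof.* By concavity, $\omega(\tau)/\tau$ is nonincreasing. If it is bounded, then $(Q_2)$ holds, and the observation after Lemma 2.3 gives (a). Otherwise apply Theorem 3.4, taking for $\mathbb P$ the average of a standard Gaussian measure on $\mathbb R^{2n}$, a standard Gaussian measure on the diagonal, and a probability measure charging every rational pair. ∎

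**Remark 3.6.** The eight initial guesses used in the experiments of [9] are nonzero and rational, so case (b) covers them for every rational $x_{-1}$.

## 4. Iteration count for Lipschitz mappings

Under $(Q_2)$ a trap cannot hold an orbit forever, but it can delay it. Let $C=\mathbb R^n$, $x_{-1}=x_0$, and

$$(k+1)^{-2}\le\alpha_k\le k^{-2}\quad(k\ge1),\qquad\alpha_0\in(0,1].\tag{4.1}$$

This includes the weights of [9], with or without a shift of the index by one.

Fix $\nu\in(0,1)$, $A>0$ and $Tol>0$. Consider the monotone $L$-Lipschitz mappings that have modulus $A\tau^\nu$ and a zero $\hat x$ with $\|x_0-\hat x\|\le1$. Let $N(L)$ be the supremum of the number of iterations of IMSGP1 over these problems. Let $N_0(L)$ be the same supremum when all $\alpha_k$ are replaced by $0$.

**Theorem 4.1.** *Fix $n\ge1$, $\nu\in(0,1)$ and parameters satisfying (4.1). There are $A_0,p_0>0$ such that, for all fixed $A\ge A_0$ and $0<Tol\le p_0$,*

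$$N(L)=\Theta\Big(\frac{\log L}{\log\log L}\Big)\qquad\text{and}\qquad N_0(L)=O(1)\qquad\text{as }L\to\infty.$$

*Proof. Upper bounds.* Let $L\ge1$. Lemma 2.3, with $p=Tol$, gives a constant $c_3\in(0,1]$ independent of $L$ such that, before termination,

$$\Delta_0\ge c_3,\qquad\Delta_k\ge c_3\min\{1,\|s_k\|^{1-\nu}\}\ \ (k\ge1),\qquad\Delta_k\ge\frac{c_3}L,\qquad\sum_k\Delta_k^2\le\frac\Gamma{2-\Gamma}.\tag{4.2}$$

Without inertia, $\|s_k\|=\Delta_{k-1}$. Induction gives $\Delta_k\ge c_3^{1/\nu}$, and so $N_0(L)=O(1)$.

With inertia, choose $\Delta_*\in(0,1)$ such that $c_3(\tau/2)^{1-\nu}>2\tau^{1-\nu/2}$ for $0<\tau\le\Delta_*$. By (4.2), only $O(1)$ indices have $\Delta_k>\Delta_*$. The remaining indices $k\ge1$ form $O(1)$ blocks of consecutive integers.

Call $k$ *free* if $\Delta_k>2\alpha_k\Delta_{k-1}$. Let $k$ and $k+1$ lie in one block, with $k$ free. Then (2.4) gives $\|s_{k+1}\|>\Delta_k/2$, and hence

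$$\Delta_{k+1}>2\Delta_k^{1-\nu/2}.\tag{4.3}$$

In particular $k+1$ is free. So each block consists of indices that are not free, followed by free ones.

If the first part has $j$ indices, then (4.1), (4.2) and $\Delta_k\le2$ give $c_3/L\le2^{j+1}/(j!)^2$. Thus $j=O(\log L/\log\log L)$.

On the second part, $\log(1/\Delta_k)$ lies between $\log(1/\Delta_*)$ and $\log(L/c_3)$. By (4.3), each step multiplies it by at most $1-\nu/2$. This part therefore has $O(\log\log L)$ indices.

*Lower bound.* Take $\|x_0\|=1$ and $\omega(\tau)=\tau^\nu$. As in the proof of Theorem 3.4, build one trap for this start, preceded by funnels if $\Gamma\le1$. Use the notation of Lemma 3.3.

For $N>K$, let $\rho_N=\|w_N\|$, and define

$$h_N(\rho)=\begin{cases}h(\rho),&\rho\ge\rho_N,\\h(\rho_N)\rho/\rho_N,&0\le\rho<\rho_N.\end{cases}$$

Let $H_N$ be the corresponding mapping (3.2). The new linear piece has slope at most $2\varepsilon$. As in (3.13), $H_N$ has modulus $A_0\tau^\nu$ with $A_0$ independent of $N$. Its Lipschitz constant is

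$$O(\bar M_N)=O\big(2^N((N+1)!)^2\big)=e^{O(N\log N)}.$$

The mapping is unchanged at $x_k$ and $w_k$ for $k\le N$. By (3.3), the trial points of these iterations have norm at least $5\rho_N/6$, so $h_N\ge g_i\psi/4$ there. This still gives (3.5) in each of the three cases in the proof of Lemma 3.3. The iterates $x_0,\dots,x_N$ are therefore unchanged.

Their residuals are at least $g_i\psi/2$. With $p_0=g_i\psi/4$, the algorithm performs at least $N$ iterations. For large $L$ we may take $N$ of order $\log L/\log\log L$, which completes the proof. ∎

## 5. Conclusion

Under (3.1), the Lipschitz modulus is the weakest concave modulus that guarantees convergence of IMSGP1 and IMSGP2. For every weaker one, vanishing inertia can turn convergence from every initial guess into failure from almost every initial guess. Under $(Q_4)$, the only cause of failure of IMSGP1 is cancellation in the inertial secant vector. Omitting the inertial step infinitely often removes it, and randomizing the weights removes it almost surely. On the Lipschitz problems of Section 4, the same cancellation costs a number of iterations of order $\log L/\log\log L$ in the worst case.

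Our mapping depends on the parameters and the weights, and it is not strictly monotone. The results concern exact arithmetic and do not contradict the numerical experience reported in [9]. We leave open whether failure from almost every initial guess can occur for a strongly monotone mapping, and whether the second condition in (3.1) can be dropped.
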